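# Sharp Dynamical Isometry Conditions for LSTMs and GRUs with Tied Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean field theory of Gilboa et al. (2019) prescribes initializations for LSTMs and GRUs by making the Jacobian of a single step nearly isometric. It assumes that the recurrent weights are redrawn at every step, and it does not say how the hyperparameters should depend on the sequence length $T$. In this work we keep the weights tied and study the Jacobian of the whole sequence at infinite width. We compute the first two moments of its squared singular values exactly. The formulas imply a sharp inequality, valid for any pattern of weight sharing, by which a network with Gaussian weights is nearly isometric only if almost all of the gradient bypasses the weights. We then determine the distance from isometry up to constant factors, uniformly in $T$, for the GRU, the peephole LSTM and the LSTM. For example, under natural bounds on the other hyperparameters, an LSTM with noise-like inputs and zero candidate bias is asymptotically isometric if and only if $\mu_f-\log T\to\infty$, $\sigma_r=o(T^{-1/2})$ and $\sigma_i=o(T^{-1/4})$. Here $\mu_f$ is the mean forget bias, and $\sigma_r,\sigma_i$ are the scales of the candidate and input gate weights. Untying the weights changes the exponent for $\sigma_r$.

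## 1 Introduction

A recurrent network learns a dependence across $T$ steps through gradients that pass through a product of $T$ Jacobians. This product tends to explode or vanish (Bengio et al., 1994). A good initialization should therefore keep its singular values near one, a property known as dynamical isometry.

Gilboa et al. (2019) developed this idea for gated cells. They gave expressions for the mean $m_1$ and the variance of the squared singular values of the one-step Jacobian, and showed that $m_1$ equals the forward propagation rate $\chi$. Their dynamical isometry conditions ask that $\chi=m_1=1$ and that the variance vanish, and can be met by taking zero recurrent weights and an infinite forget bias. Their analysis assumes untied weights. They left open both the effect of this assumption and the structure of the set of isometric initializations.

In this work we remove the assumption and obtain conditions that are necessary as well as sufficient. There are three results.

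1. For the Jacobian of the whole sequence, with tied weights, $\chi=m_1$ still holds, and the second moment has a closed form (Theorem 1).
2. The normalized variance of the squared singular values is bounded below by a constant times the share of the gradient that passes through the weights. The constant does not depend on the architecture or on $T$, so later steps cannot undo the distortion caused by earlier ones (Theorem 2).
3. For each of the three cells, the distance from isometry is comparable to an explicit function of $T$ and the hyperparameters (Theorem 3, the main result).

In the LSTM, different gates have different exponents. The reason is that the cell state performs a random walk, so that only about $\sqrt T$ of the $T$ steps find it unsaturated.

## 2 Background and related work

### 2.1 Mean field analysis with shared weights

Two-time kernels for recurrent networks go back to Sompolinsky et al. (1988). Alemohammad et al. (2021) use forward and backward kernels for the simple RNN. Yang (2020) proved the Gaussian limit, and the asymptotic freeness of weights and activations, for every fixed computation with shared weights. We rely on both of these theorems. They reduce any moment at fixed $T$ to a finite calculation, and the first-moment part of Theorem 1 is a routine consequence. They do not provide estimates uniform in $T$.

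For gated cells with tied weights, Can et al. (2020), Krishnamurthy et al. (2022) and Fioratti et al. (2026) study one-step eigenvalues, stability and the onset of chaos. Clark (2026) derives the Lyapunov spectrum of an ungated network by a forward–backward cavity calculation. Seleznova (2026) finds exact finite-width signal energies for linear recurrences. We know of no earlier necessary and sufficient condition for end-to-end isometry of a gated cell with tied weights.

### 2.2 Dynamical isometry and scaling with depth

Pennington et al. (2017) showed that deep fully connected networks with independent Gaussian layers cannot be isometric, whereas residual networks with small branches can (Tarnowski et al., 2018). Theorem 2 gives a quantitative form of this contrast for arbitrary skip connections, gates and weight sharing. Chen et al. (2018) studied the end-to-end spectrum of a minimal gated cell with untied weights.

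Two of our scalings have precedents. Tallec and Ollivier (2018) proposed forget biases of size $\log T$. It is also known that residual branches with shared or strongly correlated weights call for scale $1/T$ instead of $1/\sqrt T$ (Marion et al., 2022; Sengupta et al., 2026, Proposition K.20). The same mechanism gives our exponent for $\sigma_r$ in the peephole LSTM. The LSTM exponents differ from these.

### 2.3 Polynomials in free variables

Our proofs expand the Jacobian in iterated sums, as is done for signature kernels (Muça Cirone et al., 2023). Kemp and Speicher (2007) exploited the restricted pairings of polynomials that contain no adjoints. Writing a free fourth moment through contractions of kernels is the method of Kemp et al. (2012). We adapt these ideas to inhomogeneous polynomials with diagonal matrix coefficients.

## 3 Notation

Bold letters denote vectors in $\mathbb R^N$ and $N\times N$ matrices. The corresponding plain letter denotes the random variable that describes a typical coordinate as $N\to\infty$. We write $\tau(\mathbf A)$ for the almost sure limit of $\frac1N\operatorname{tr}\mathbf A$. The function $\sigma(\cdot)$ is the logistic sigmoid, and functions and products of vectors act coordinatewise.

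The $L^p$ norm of a random variable is $\|\cdot\|_p$, the $\ell^p$ norm of a vector is $|\cdot|_p$, and the operator norm is $\|\cdot\|$. Finally, $a\wedge b=\min(a,b)$.

## 4 Mean field analysis of signal propagation and dynamical isometry with tied weights

### 4.1 Model description and assumptions

A cell has a state $\mathbf s^t$, started at $\mathbf s^0=0$, and pre-activations

$$\mathbf u_k^t=\mathbf W_k\mathbf x_k^t+\mathbf U_k\mathbf z^t+\mathbf b_k,\qquad 1\le t\le T.$$

The entries of $\mathbf W_k,\mathbf U_k,\mathbf b_k$ are independent, with laws $\mathcal N(0,\sigma_k^2/N)$, $\mathcal N(0,\nu_k^2/N)$ and $\mathcal N(\mu_k,\rho_k^2)$. The inputs are deterministic, and their Gram matrix $R_{tt'}=\mathbf z^t\cdot\mathbf z^{t'}/N$ does not depend on $N$. The choice $R=I$ models white noise.

We consider the three cells of Gilboa et al. (2019).

- **GRU.** Here $k\in\{f,q,r\}$, $\mathbf x_f^t=\mathbf x_q^t=\mathbf s^{t-1}$, $\mathbf x_r^t=\sigma(\mathbf u_q^t)\mathbf s^{t-1}$, and
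$$\mathbf s^t=\sigma(\mathbf u_f^t)\mathbf s^{t-1}+(1-\sigma(\mathbf u_f^t))\tanh\mathbf u_r^t.$$
- **Peephole LSTM.** Here $k\in\{f,i,r\}$, $\mathbf x_k^t=\mathbf h^{t-1}$ with $\mathbf h^t=\mathbf s^t$, and
$$\mathbf s^t=\sigma(\mathbf u_f^t)\mathbf s^{t-1}+\sigma(\mathbf u_i^t)\tanh\mathbf u_r^t.$$
- **LSTM.** The equations are those of the peephole LSTM, except that $k\in\{f,i,r,o\}$, $\mathbf h^t=\sigma(\mathbf u_o^t)\tanh\mathbf s^t$ and $\mathbf h^0=\tanh\mathbf s^0$. Thus $\mathbf s^t$ is the cell state.

The weights are tied unless stated otherwise. In the *untied* variant, each step uses an independent copy of $\mathbf W_k$.

Theorems 1 and 2 hold for a wider class. A *Gaussian network* with input $\mathbf g^0$ and output $\mathbf x^0$ is a computation

$$\mathbf x^a=\varphi_a(\mathbf g^0,\dots,\mathbf g^{a-1},\mathbf e),\quad \mathbf g^a=\mathbf W_{k(a)}\mathbf x^a\quad(1\le a\le M),\qquad \mathbf x^0=\varphi_0(\mathbf g^0,\dots,\mathbf g^M,\mathbf e).\tag{1}$$

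The labels $k(a)$ may repeat in any pattern, and matrices with different labels are independent. The symbol $\mathbf e$ denotes a finite list of vectors, independent of the $\mathbf W_k$, whose $N$ coordinate slices are i.i.d. Gaussian. Each $\varphi_a$ is $C^1$ with polynomially bounded first derivatives. We assume that the functions

$$G_{ab}=\frac{\partial\varphi_a}{\partial g^b}\Big|_{g^0=0},\qquad 0\le a,b\le M,$$

are bounded. Our object of study is $\mathbf J=\partial\mathbf x^0/\partial\mathbf g^0$ at $\mathbf g^0=0$.

The cells have the form (1) with $a=(k,t)$, $\mathbf g^0=\mathbf s^0$, $\mathbf x^0=\mathbf s^T$ and $\mathbf e=(\mathbf U_k\mathbf z^t+\mathbf b_k)_{k,t}$. For them $\mathbf J=\partial\mathbf s^T/\partial\mathbf s^0$, and $G$ is bounded because $|s^t|\le t$.

### 4.2 Forward signal propagation

In place of a mean field approximation we use the following theorem.

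**Fact 1** (Yang, 2020, Theorem 2.10). *Run (1) from $\mathbf g^0=0$ with any polynomially bounded $\varphi_a$. The average over coordinates of a polynomially bounded function of $(\mathbf g^1,\dots,\mathbf g^M,\mathbf e)$ converges almost surely to its expectation at $\omega=(g^1,\dots,g^M,e)$. Here $(g^a)$ is centered Gaussian and independent of $e$, and*
$$\mathbb E g^ag^b=1_{\{k(a)=k(b)\}}\,\sigma_{k(a)}^2\,\mathbb E x^ax^b.$$

For the cells, the $u_k=(u_k^t)_t$ are therefore mutually independent Gaussian processes, with means $\mu_k$ and

$$\operatorname{Cov}(u_k^t,u_k^{t'})=\sigma_k^2\,\mathbb E x_k^tx_k^{t'}+\nu_k^2R_{tt'}+\rho_k^2.\tag{2}$$

In the untied variant, the first term is present only for $t=t'$.

We measure forward propagation by the growth of the squared distance between two nearby trajectories that receive the same inputs. With $\mathbf v$ an independent standard Gaussian vector, let

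$$\chi=\lim_{\epsilon\to0}\lim_{N\to\infty}\frac{|\mathbf x^0(\epsilon\mathbf v)-\mathbf x^0(0)|_2^2}{\epsilon^2N}.$$

This is the multi-step analogue of the slope of the correlation map at correlation one.

### 4.3 Backward signal propagation: the end-to-end Jacobian

Let $m_n=\tau((\mathbf J\mathbf J^\top)^n)$. Index $\mathbb R^{M+1}$ by $0,\dots,M$, and let $e_0$ be the zeroth basis vector. Let $P_k$ be the diagonal matrix with entry $\sigma_k$ at each $a\ge1$ with $k(a)=k$, and zero elsewhere. The forward and backward kernels are the deterministic matrices that solve

$$K=e_0e_0^\top+\sum_kP_k\,\mathbb E[GKG^\top]P_k,\qquad \tilde K=e_0e_0^\top+\sum_kP_k\,\mathbb E[G^\top\tilde KG]P_k.\tag{3}$$

Appendix A shows that the solutions are unique and positive semidefinite.

**Theorem 1.** *For every Gaussian network,*
$$\chi=m_1=\mathbb E(GKG^\top)_{00}=\mathbb E(G^\top\tilde KG)_{00},\qquad m_2=\mathbb E\operatorname{tr}\big[(GKG^\top\tilde K)^2\big].$$

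Proofs of all three theorems are in Appendix B.

### 4.4 Dynamical isometry

Since $\chi=m_1$, the three conditions of Gilboa et al. (2019), applied to $\mathbf J$, amount to the vanishing of

$$\Delta=(m_1-1)^2+(m_2-m_1^2)=\tau\big((\mathbf J\mathbf J^\top-\mathbf I)^2\big).$$

In the limit, at most a fraction $\Delta/\epsilon^2$ of the squared singular values lie farther than $\epsilon$ from one.

Let $\phi=G_{00}$ be the derivative along the path that avoids all weight matrices. For the cells, $\phi=\prod_{t\le T}\sigma(u_f^t)$. The remaining paths contribute $m_1-\mathbb E\phi^2\ge0$ to $m_1$.

**Theorem 2.** *For every Gaussian network,*
$$\sqrt{m_2}\ \ge\ \mathbb E\phi^2+\sqrt2\,(m_1-\mathbb E\phi^2),$$
*and the constant $\sqrt2$ is optimal. Moreover,*
$$\mathbb E(1-\phi^2)^2\le2\Delta,\qquad m_1-\mathbb E\phi^2\le2\Delta.\tag{4}$$

No smallness of the weights is assumed. The theorem fails for orthogonal weights, as $\mathbf J=\mathbf W$ shows.

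For the main result, fix $\Lambda\ge1$. Assume that all $\sigma_k,\nu_k,\rho_k,R_{tt}$, and all $|\mu_k|$ with $k\ne f$, are at most $\Lambda$. In the LSTM, assume also that $\sigma_o\le4-1/\Lambda$. The forget bias $\mu_f$ is arbitrary, and we put

$$\gamma=Te^{-\mu_f}.$$

We call the cell *diffusive* if

$$\mu_r=\rho_r=0,\qquad \nu_r\ge1/\Lambda,\qquad \Lambda^{-1}I\preceq R\preceq\Lambda I.$$

A zero candidate bias is the standard choice. The condition on $R$ covers white noise and every stationary covariance whose spectral density is bounded above and away from zero.

**Theorem 3.** *There are constants $c,C>0$, depending only on $\Lambda$, such that for every $T\ge1$ and in each case of the table below,*
$$c\,(\delta\wedge1)\ \le\ \Delta\wedge1\ \le\ C\,(\delta\wedge1).$$

| | Cell | Further hypotheses | $\delta$, tied weights | $\delta$, untied weights |
|---|---|---|---|---|
| (a) | GRU | none | $\gamma^2$ | $\gamma^2$ |
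| (b) | peephole LSTM | $\sigma_i,\sigma_f\le\Lambda\sigma_r$ | $\gamma^2+\sigma_r^2T^2$ | not treated |
| (c) | peephole LSTM | diffusive, $\sigma_f\le\Lambda/\sqrt T$ | $\gamma^2+\sigma_r^2T^2+\sigma_i^2T$ | $\gamma^2+(\sigma_r^2+\sigma_i^2)T$ |
| (d) | LSTM | diffusive | $\gamma^2+\sigma_r^2T+\sigma_i^2\sqrt T$ | $\gamma^2+(\sigma_r^2+\sigma_i^2)\sqrt T$ |

*The upper bound also holds when $\mathbf J$ is replaced by $\partial\mathbf s^{t_1}/\partial\mathbf s^{t_0}$, for any $0\le t_0<t_1\le T$.*

Thus, along any sequence of lengths and initializations that satisfy the hypotheses with a fixed $\Lambda$, **dynamical isometry holds in the limit if and only if $\delta\to0$.** In that case it holds uniformly over all time windows. Cases (a) and (b) allow arbitrary correlations between the inputs. In case (d), $\sigma_f$ and $\sigma_o$ need not tend to zero.

## 5 Examples

### 5.1 A single step

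Consider $\partial\mathbf s^t/\partial\mathbf s^{t-1}$ in the peephole LSTM. Put $a_0=\sigma(u_f^t)^2$ and $a=\sum_k\sigma_k^2(\partial s^t/\partial u_k^t)^2$. Theorem 1 gives

$$m_1=\mathbb E(a_0+a),\qquad m_2=\mathbb E(a_0+a)^2+2\,\mathbb Ea_0\,\mathbb Ea+(\mathbb Ea)^2.$$

The first formula is that of Gilboa et al. (2019). Their second moment, $\mathbb E[2(a_0+a)^2-a_0^2]$, differs from the exact value by $2\operatorname{Cov}(a_0,a)+\operatorname{Var}a$. The two agree when $a$ is deterministic.

### 5.2 An initialization that is isometric only when untied

Take a peephole LSTM with $R=I$, $\nu_r=1$, $\mu_f=2\log T$, $\sigma_r=T^{-3/4}$, and all other hyperparameters zero. Each step satisfies the one-step conditions with error $O(T^{-3/2})$, so even the sum of the errors over all steps tends to zero. By case (c), the untied network has $\Delta=O(T^{-1/2})$. The tied network has $\Delta\ge c$ for every $T$.

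### 5.3 An isometric GRU barely responds to its input

In the GRU, $|s^T|\le1-\phi$. By (4), $\mathbb E(s^T)^2\le2\Delta$ for all hyperparameters and inputs. An LSTM with small $\delta$ behaves differently: in case (d), the conditional variance bound (13) below gives $\mathbb E(s^T)^2\ge cT$. The separate input gate lets it be isometric while recording its input.

## 6 Discussion

We have determined, up to constants and under the hypotheses of Theorem 3, which Gaussian initializations make a gated cell isometric over a whole sequence. The untied assumption gives the right order for the GRU and for the input gate. For the candidate weights it overestimates the admissible scale, by a factor $T^{1/2}$ in the peephole LSTM and $T^{1/4}$ in the LSTM.

As in Gilboa et al. (2019), the width tends to infinity first and isometry is measured by two moments. We make no claim about extreme singular values, joint limits of $N$ and $T$, or training. Our LSTM result is restricted to the diffusive case. A drift in the cell state would change the time it spends unsaturated, and finding the exponents in that case remains open.

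# Appendices

## A Details of results

### A.1 Expansion over paths

Let $\mathbf D_{ab}$ be the diagonal matrix obtained by evaluating $G_{ab}$ at each coordinate. By the chain rule,

$$\mathbf J=\mathbf D_{00}+\sum_{n\ge1}\ \sum_{a_1,\dots,a_n\ge1}\mathbf D_{0a_1}\mathbf W_{k(a_1)}\mathbf D_{a_1a_2}\cdots\mathbf W_{k(a_n)}\mathbf D_{a_n0}.\tag{5}$$

Since $G_{ab}=0$ for $1\le a\le b$, this sum and the sums over words below are finite.

Let $\omega_0,\omega_1,\dots$ be independent copies of $\omega$. For a word of labels $w=k_1\cdots k_n$, define

$$r_w=P_{k_1}G(\omega_1)\cdots P_{k_n}G(\omega_n)e_0,\qquad l_w=P_{k_1}G(\omega_1)^\top\cdots P_{k_n}G(\omega_n)^\top e_0,$$

with $r_\emptyset=l_\emptyset=e_0$. Iterating (3) terminates, and shows that its unique solution is

$$K=\sum_w\mathbb E\,r_wr_w^\top,\qquad \tilde K=\sum_w\mathbb E\,l_wl_w^\top.\tag{6}$$

Both matrices are positive semidefinite and fix $e_0$. We also set

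$$\Psi_n(\omega_0,\dots,\omega_n)=\sum_{|w|=n}\big(e_0^\top G(\omega_0)r_w\big)^2,\qquad H=\tilde K^{1/2}GK^{1/2}.$$

In this notation, the moment formulas of Theorem 1 read

$$m_1=\mathbb E|H^\top e_0|_2^2=\mathbb E|He_0|_2^2=\mathbb E\phi^2+\sum_{n\ge1}\mathbb E\Psi_n,\qquad m_2=\mathbb E\operatorname{tr}[(HH^\top)^2].\tag{7}$$

### A.2 The expansion for the three cells

To treat tied and untied cells together, let $\varepsilon_t=1$ in the tied case. In the untied case, let the $\varepsilon_t$ be independent symmetric signs, and adjoin them to $\omega$. For a gate $k$, let $\hat P_k$ be diagonal, with entry $\sigma_k\varepsilon_t$ at $(k,t)$ and zero elsewhere. Put $\Gamma_k=G\hat P_k$ and

$$\psi_{k_1\cdots k_n}=e_0^\top\Gamma_{k_1}(\omega_0)\cdots\Gamma_{k_n}(\omega_{n-1})G(\omega_n)e_0.$$

In the untied case, averaging $\psi^2$ over the signs removes the cross terms between different sequences of times. So in both cases $\Psi_n=\sum_{k_1,\dots,k_n}\mathbb E_\varepsilon\psi_{k_1\cdots k_n}^2$, and therefore

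$$\mathbb E\Psi_1=\sum_k\|\psi_k\|_2^2,\qquad \|\Psi_n\|_2\le\sum_{k_1,\dots,k_n}\|\psi_{k_1\cdots k_n}\|_4^2.\tag{8}$$

Write $f_t=\sigma(u_f^t)$ and $\Phi_{t,n}=\prod_{t<j\le n}f_j$, so that $\phi=\Phi_{0,T}$. For $k\in\{f,i,r\}$ let $A_k^t=\partial s^t/\partial u_k^t$. For $b\in\mathbb R^{M+1}$ write $b_k=(b_{k,t})_{t\le T}$, and set

$$Y_k^n=\sigma_k\sum_{t\le n}\Phi_{t,n}\,\varepsilon_tA_k^t\,b_{k,t}.$$

**The two LSTMs.** Here

$$A_f^t=f_t(1-f_t)s^{t-1},\qquad A_i^t=\sigma'(u_i^t)\tanh u_r^t,\qquad A_r^t=\sigma(u_i^t)\tanh'u_r^t.$$

Let $B_t=\partial h^t/\partial s^t\in(0,1]$. In the peephole LSTM $B_t=1$. In the LSTM $B_0=1$ and $B_t=\sigma(u_o^t)\tanh's^t$. For $k\in\{f,i,r\}$ and every gate $k'$,

$$(Ge_0)_{k',t}=B_{t-1}\Phi_{0,t-1},\qquad(\Gamma_kb)_0=Y_k^T,\qquad(\Gamma_kb)_{k',t}=B_{t-1}Y_k^{t-1}.\tag{9}$$

The only possibly nonzero entries of $\Gamma_ob$ are $(\Gamma_ob)_{k',t+1}=\sigma_o\varepsilon_t\sigma'(u_o^t)\tanh(s^t)\,b_{o,t}$.

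**The GRU.** Here $|s^t|\le1-\Phi_{0,t}$ by induction, and $|A_f^t|,|A_r^t|\le2(1-f_t)$. For $k\in\{f,r\}$, equation (9) holds with $B_t=1$, except that entries with $k'=r$ carry the extra factor $\sigma(u_q^t)\le1$. The only possibly nonzero entries of $\Gamma_qb$ are $(\Gamma_qb)_{r,t}=\sigma_q\varepsilon_t\sigma'(u_q^t)s^{t-1}b_{q,t}$.

## B Auxiliary lemmas and proofs

### B.1 Proof of Theorem 1

We use the Free Independence Principle (Yang, 2020, Section 4), written out with the moment formula for free circular elements (Nica and Speicher, 2006, Theorem 14.4).

**Fact 2.** *Let each $\mathbf X_j$ be some $\mathbf W_k$ or $\mathbf W_k^\top$. Let $\mathbf D_j$ be diagonal, obtained by applying a bounded function $d_j$ to the coordinates of $(\mathbf g^1,\dots,\mathbf g^M,\mathbf e)$. Place the factors of $\mathbf D_1\mathbf X_1\cdots\mathbf D_n\mathbf X_n$ around a circle. Then*
$$\tau(\mathbf D_1\mathbf X_1\cdots\mathbf D_n\mathbf X_n)=\sum_\pi\ \prod_{\text{chords}}\sigma_k^2\ \prod_{\text{faces }F}\mathbb E\prod_{j\in F}d_j(\omega).$$
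*The sum is over non-crossing pairings in which each chord joins a $\mathbf W_k$ to a $\mathbf W_k^\top$ with the same label. The faces are the regions into which the chords cut the disc.*

**Second moment.** Insert (5) into $\tau(\mathbf J\mathbf J^\top\mathbf J\mathbf J^\top)$. The circle consists of four arcs. The first and third contain no transposed weights, and the second and fourth contain only transposed weights. Every chord therefore joins adjacent arcs.

Since chords do not cross, an initial segment of the weights in each arc is joined to the preceding arc, and the rest to the following arc. The chords thus form four nested bundles, possibly empty, one around each junction. In each arc, exactly one diagonal factor lies between the two segments. These four factors belong to one central face, and all other faces are enclosed by the bundles. Conversely, any four bundles determine one term together with its pairing.

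Consider a junction $\mathbf J\,|\,\mathbf J^\top$, and let $b,b'$ be the second indices of the two adjacent central factors. A bundle whose labels, read from the center, spell $w$ contributes $\mathbb E(r_w)_b(r_w)_{b'}$ after its inner indices are summed. Indeed, each enclosed face holds one factor from each side and carries its own copy of $\omega$. An empty bundle forces $b=b'=0$. By (6), summing over $w$ gives $K_{bb'}$. In the same way, a junction $\mathbf J^\top|\,\mathbf J$ contributes $\tilde K$ in the first indices.

The four central factors share a single $\omega$. Hence $m_2=\mathbb E\operatorname{tr}(GKG^\top\tilde KGKG^\top\tilde K)$.

**First moment.** In $\tau(\mathbf J\mathbf J^\top)$ there are two arcs, and all chords form one nested bundle. Viewing it as a bundle around either junction gives the two formulas for $m_1$.

**Forward propagation.** Let $\dot{\mathbf g}^a,\dot{\mathbf x}^a$ be the differences between the runs started at $\epsilon\mathbf v$ and at $0$, divided by $\epsilon$. Then $\dot{\mathbf g}^0=\mathbf v$, $\dot{\mathbf g}^a=\mathbf W_{k(a)}\dot{\mathbf x}^a$ for $a\ge1$, and coordinatewise

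$$\dot x^a=\int_0^1\nabla_g\varphi_a(g+\theta\epsilon\dot g,e)\cdot\dot g\,d\theta.$$

These functions are jointly continuous in $\epsilon\in[0,1]$ and their arguments, and are polynomially bounded uniformly in $\epsilon$. Fact 1 applies to the enlarged computation. By induction on $a$ and dominated convergence, its limiting covariances are continuous in $\epsilon$, and so is $\mathbb E(\dot x^0)^2$.

At $\epsilon=0$ we have $\dot{\mathbf x}^0=\mathbf J\mathbf v$. Given $\mathbf J$, the quantity $|\mathbf J\mathbf v|_2^2/N$ has mean $N^{-1}\operatorname{tr}\mathbf J\mathbf J^\top\to m_1$ and variance $2N^{-2}\operatorname{tr}[(\mathbf J\mathbf J^\top)^2]\to0$. Thus $\chi=m_1$. ∎

### B.2 Proof of Theorem 2

Since $K$ and $\tilde K$ fix $e_0$, we have $H_{00}=\phi$. Write $H^\top e_0=\phi e_0+x\,v$ and $He_0=\phi e_0+y\,v'$, where $v,v'$ are unit vectors orthogonal to $e_0$. Put $\theta=(x^2+y^2)/2$. By (7), $\mathbb E\theta=m_1-\mathbb E\phi^2$.

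Compressing $H$ to the span of $e_0,v$ on the right and of $e_0,v'$ on the left gives a matrix $\begin{pmatrix}\phi&x\\y&z\end{pmatrix}$. Compression does not increase singular values, so

$$\operatorname{tr}[(HH^\top)^2]\ \ge\ \phi^4+4\phi^2\theta+x^4+y^4+z^4+4\theta z^2+4\phi xyz.$$

We have $x^4+y^4\ge2\theta^2$. Since $|xy|\le\theta$, we also have $4\theta z^2+4\phi xyz\ge4\theta(z^2-|\phi z|)\ge-\theta\phi^2$. Therefore

$$m_2\ \ge\ \mathbb E[\phi^4+3\phi^2\theta+2\theta^2]\ \ge\ \mathbb E(\phi^2+\sqrt2\,\theta)^2.\tag{10}$$

Jensen's inequality gives the first claim. Equality holds for $\mathbf J=\mathbf W$, where $\phi=0$ and $m_2=2m_1^2$.

Next, $\Delta=m_2-2\mathbb E(\phi^2+\theta)+1$. The two bounds in (10) give, respectively,

$$\Delta\ge\mathbb E[(\phi^2+\theta-1)^2+\theta^2]\ge\tfrac12\mathbb E(1-\phi^2)^2,$$

$$\Delta\ge\mathbb E(\phi^2+\sqrt2\,\theta-1)^2+2(\sqrt2-1)\,\mathbb E\theta\ge\tfrac12\mathbb E\theta.$$

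This proves (4). ∎

### B.3 Two lemmas

**Lemma 1.** *Consider one of the cells. Let $[\cdot]$ be a seminorm on $\mathbb R^{M+1}$ such that, for every gate $k$ and every deterministic $b$,*
$$\|(\Gamma_kb)_0\|_4\le C_1[b],\qquad \big\|[\Gamma_kb]\big\|_4\le\kappa_k[b],$$
*where $\kappa=\sum_k\kappa_k^2<1$. Then*
$$\Delta\wedge1\le9\|1-\phi\|_4^2+72\,C_1^2(1-\kappa)^{-2}\,\big\|[Ge_0]\big\|_4^2.$$

*Proof.* The matrix $\mathbf X=\mathbf J-\mathbf I$ is the Jacobian of the network with output $\mathbf x^0-\mathbf g^0$. This change replaces $G_{00}$ by $\phi-1$, and leaves $K$, $\tilde K$ and the $\Psi_n$ with $n\ge1$ unchanged. Let $H'$ be the resulting version of $H$, and expand both kernels by (6). A pair of words is the same as one word with a marked cut, so

$$\operatorname{tr}(H'H'^\top)=(1-\phi)^2+\sum_{n\ge1}\sum_{j=0}^n\mathbb E[\Psi_n\mid\omega_j=\omega].$$

By Theorem 1 and the inequalities of Minkowski and Jensen,

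$$\tau(\mathbf X\mathbf X^\top)\le\tau((\mathbf X\mathbf X^\top)^2)^{1/2}\le\|\operatorname{tr}(H'H'^\top)\|_2\le\mathcal E:=\|1-\phi\|_4^2+\sum_{n\ge1}(n+1)\|\Psi_n\|_2.$$

Since $\mathbf J\mathbf J^\top-\mathbf I=\mathbf X+\mathbf X^\top+\mathbf X\mathbf X^\top$, we get $\sqrt\Delta\le2\sqrt{\mathcal E}+\mathcal E$. Hence $\Delta\wedge1\le9\mathcal E$.

Integrating over $\omega_0,\omega_1,\dots$ in turn gives

$$\|\psi_{k_1\cdots k_n}\|_4\le C_1\kappa_{k_2}\cdots\kappa_{k_n}\big\|[Ge_0]\big\|_4.$$

There are at most four gates, so (8) yields $\|\Psi_n\|_2\le4C_1^2\kappa^{n-1}\|[Ge_0]\|_4^2$. Finally, $\sum_{n\ge1}(n+1)\kappa^{n-1}\le2(1-\kappa)^{-2}$. ∎

From now on, $c$ and $C$ are positive constants that depend only on $\Lambda$, and $C_p$ may also depend on $p$. Since $1-f_j\le e^{-u_f^j}$ and $1-\Phi_{t,n}\le\sum_{t<j\le n}(1-f_j)$,

$$\|1-\Phi_{t,n}\|_p\le C_p\,\gamma\,\frac{n-t}T\qquad\text{whenever }\operatorname{Var}u_f^j\le C\text{ for all }j\le n.\tag{11}$$

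Let $\ell_n=\sqrt n$ for the LSTM and $\ell_n=n$ for the other cells. Let $\beta=2$ for tied weights and $\beta=1$ for untied weights. In cases (c) and (d) we then have

$$\delta=\gamma^2+\sigma_r^2\ell_T^\beta+\sigma_i^2\ell_T,\qquad \sigma_f\ell_T\le\Lambda\sqrt T.$$

Call $n\in\{0,\dots,T\}$ *admissible* if $\sigma_r^2\ell_n^\beta+\sigma_i^2\ell_n\le\frac12$.

**Lemma 2.** *There is $c_0=c_0(\Lambda)\in(0,1)$ such that the following holds in cases (c) and (d) whenever $\gamma\le c_0$ and $n$ is admissible.*

*(i) $\operatorname{Var}u_k^t\le C$ for all $k$ and all $t\le(n+1)\wedge T$. For $t\le n$, $p\ge2$ and deterministic $a\in\mathbb R^n$,*
$$\|s^t\|_p\le C_p\sqrt t,\qquad\Big\|\sum_{j\le n}a_j\tanh u_r^j\Big\|_p\le C_p|a|_2.\tag{12}$$

*(ii) $\mathbb E[B_t^2\Phi_{0,t}^2]\ge c\,\ell_{t+1}/(t+1)$ for $0\le t\le n$.*

*(iii) $\big\|\sum_{0\le t<n}B_t\big\|_8\le C\ell_n$.*

*Proof.* See Appendix C.

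In the diffusive cases we will also split off the white part of $u_r$. By (2), its covariance dominates $\epsilon_0^2I$ with $\epsilon_0=\Lambda^{-3/2}$. We may therefore write $u_r^t=\eta_t+\epsilon_0\zeta_t$ for $t\le T$, where $\eta$ is centered Gaussian, $\zeta$ is standard Gaussian, and $\eta$, $\zeta$ and the other gates are independent. Let $\mathcal G$ be the σ-field generated by $\eta$, the other gates and the signs.

Given $\mathcal G$, the variables $\tanh u_r^t$ are independent. Cauchy–Schwarz, Gaussian integration by parts and $\tanh'x\ge e^{-2|x|}$ give

$$v_t:=\operatorname{Var}(\tanh u_r^t\mid\mathcal G)\ge\mathbb E[\zeta_t\tanh u_r^t\mid\mathcal G]^2=\epsilon_0^2\,\mathbb E[\tanh'u_r^t\mid\mathcal G]^2\ge c\,e^{-4|\eta_t|}.\tag{13}$$

### B.4 Proof of Theorem 3: upper bound

We may assume that $\delta$ is below a small constant depending on $\Lambda$. Then $\operatorname{Var}u_f^t\le C$ for all $t\le T$. In case (a) this follows from $|s^t|\le1$, and in case (b) from $\sigma_f|s^t|\le\Lambda\sigma_rT\le\Lambda$. In cases (c) and (d), Lemma 2 applies with $n=T$. So (11) holds throughout, and in particular $\|1-\phi\|_4\le C\gamma$.

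Put $\ell=\ell_T$. We apply Lemma 1 with

$$[b]=\sqrt\delta\,\max_k\Big(\frac{|b_k|_1}{\ell}+\frac{|b_k|_2}{\sqrt\ell}\Big).$$

The main step is to show that, for each gate $k\in\{f,i,r\}$ of the cell,

$$\Big\|\max_{n\le T}|Y_k^n|\Big\|_8\le C[b].\tag{14}$$

**Gates that need no cancellation.** The left side of (14) is at most $\sigma_k\max_t\|A_k^t\|_8\,|b_k|_1$. It therefore suffices that $\sigma_k\|A_k^t\|_8\le C\sqrt\delta/\ell$. This holds in the following situations.

- In case (a), because $\|A_k^t\|_8\le C\gamma/T$ by (11).
- In case (b), because $\sigma_k\le\Lambda\sqrt\delta/T$, $|A_i^t|,|A_r^t|\le1$ and $\|A_f^t\|_8\le T\|1-f_t\|_8\le C$.
- In cases (c) and (d) with $k=f$, because (11) and (12) give $\sigma_f\|A_f^t\|_8\le C\sigma_f\gamma/\sqrt T\le C\gamma/\ell$.
- In cases (c) and (d) with $k=r$ and tied weights, because $\sigma_r\le\sqrt\delta/\ell$.

**The remaining gates.** These are $k=i$, and $k=r$ with untied weights, in cases (c) and (d). For them $\sigma_k\le\sqrt{\delta/\ell}$. Let $S_n=\sum_{t\le n}\varepsilon_tA_k^tb_{k,t}$. For $0\le m<n\le T$,

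$$\mathbb E|S_n-S_m|^8\le C\Big(\sum_{m<t\le n}b_{k,t}^2\Big)^4.$$

For $k=i$ this is (12), applied conditionally on $u_i$ and the signs. For untied $k=r$ it is Khintchine's inequality.

We now use the maximal inequality of Móricz (1976, Theorem 1). It states that if $S_0=0$, $a_t\ge0$ and $\mathbb E|S_n-S_m|^8\le(\sum_{m<t\le n}a_t)^4$ for all $m<n$, then $\mathbb E\max_n|S_n|^8$ is at most an absolute constant times $(\sum_ta_t)^4$. Thus $\|\max_n|S_n|\|_8\le C|b_k|_2$.

The weights $\Phi_{t,n}\in[0,1]$ increase in $t$, so summation by parts gives $|Y_k^n|\le2\sigma_k\max_m|S_m|$. This completes the proof of (14).

**Conclusion.** Let $L=\sum_{0\le t<T}B_t$ and $Z=\sqrt\delta\,(L/\ell+\sqrt{L/\ell})$. Then $\|Z\|_8\le C\sqrt\delta$. For the LSTM this follows from Lemma 2(iii), and for the other cells $L=\ell$.

By (9) and $B_t^2\le B_t$, we have $[Ge_0]\le Z$ and $[\Gamma_kb]\le Z\max_n|Y_k^n|$ for $k\in\{f,i,r\}$. By (14) and Hölder's inequality, these gates satisfy the hypotheses of Lemma 1 with $C_1=C$ and $\kappa_k=C\sqrt\delta$.

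For the other gates, $(\Gamma_ob)_0=(\Gamma_qb)_0=0$, and Appendix A.2 gives

$$[\Gamma_ob]\le\frac{\sigma_o}4[b],\qquad[\Gamma_qb]\le\Lambda(1-\phi)[b].$$

So we may take $\kappa_o=1-1/(4\Lambda)$ and $\kappa_q=C\gamma$. For small $\delta$ this gives $\kappa\le1-1/(8\Lambda)$, and Lemma 1 yields $\Delta\wedge1\le C\delta$.

For a window $[t_0,t_1]$, add $\mathbf g^0$ to $\mathbf s^{t_0}$ and take $\mathbf s^{t_1}$ as the output. The law of $\omega$ is unchanged. The quantities $\phi$, $Y_k^T$ and $\Phi_{0,t-1}$ are replaced by $\Phi_{t_0,t_1}$, $Y_k^{t_1}$ and $1_{\{t>t_0\}}\Phi_{t_0,t-1}$ in the zeroth row and column. They obey the same bounds. ∎

### B.5 Proof of Theorem 3: lower bound

**The forget bias.** The process $u_f-\mu_f$ is symmetric. Hence, with probability at least $\frac12$, we have $u_f^t\le\mu_f$ for at least half of the times $t$. On this event $\phi^2\le(1+e^{-\mu_f})^{-T}\le1/(1+\gamma)$. By (4),

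$$\Delta\ge\frac14\Big(\frac\gamma{1+\gamma}\Big)^2.\tag{15}$$

This settles case (a). In the other cases we may assume that $\Delta$ is below a small constant. Then $\gamma\le c_0$ by (15), and $\mathbb E\phi\ge\mathbb E\phi^2\ge\frac12$ by (4).

Equations (4), (7) and (8) reduce the problem to paths that use a single weight matrix:

$$2\Delta\ge\|\psi_r\|_2^2+\|\psi_i\|_2^2,\qquad\psi_k=\sigma_k\sum_{t\le T}(\Phi_{t,T}\,\varepsilon_tA_k^t)(\omega_0)\,(B_{t-1}\Phi_{0,t-1})(\omega_1).$$

The gates are independent, and $\mathbb E\sigma(u_i^t)\ge\sigma(\mu_i)/2$. Therefore

$$\mathbb E[\Phi_{t,T}A_r^t]\ge\mathbb E\phi\cdot\mathbb E\sigma(u_i^t)\cdot\mathbb E\tanh'u_r^t\ge c\qquad\text{whenever }\operatorname{Var}u_r^t\le C.\tag{16}$$

**Case (b).** Every term of $\psi_r$ is nonnegative. Since $|s^{t-1}|\le t-1$, inequality (16) applies whenever $\sigma_r(t-1)\le1$. Hence $\|\psi_r\|_2\ge\mathbb E\psi_r\ge c\,(\sigma_rT\wedge1)$. Together with (15), this proves the claim.

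**Cases (c) and (d).** Let $n$ be the largest admissible integer, and put $n'=(n+1)\wedge T$. By Lemma 2, all gate variances are bounded up to time $n'$, and

$$\sum_{t\le n'}\mathbb E[B_{t-1}\Phi_{0,t-1}]\ge\sum_{t\le n'}\mathbb E[B_{t-1}^2\Phi_{0,t-1}^2]\ge c\,\ell_{n'}.\tag{17}$$

With tied weights, the terms of $\psi_r$ are nonnegative, so (16) and (17) give $\mathbb E\psi_r\ge c\sigma_r\ell_{n'}$. With untied weights the terms are orthogonal, and the same inequalities give $\|\psi_r\|_2^2\ge c\sigma_r^2\ell_{n'}$. In both cases $\|\psi_r\|_2^2\ge c\sigma_r^2\ell_{n'}^\beta$.

For $\psi_i$, condition on $\omega_1$ and on the σ-field $\mathcal G$ of $\omega_0$. The terms are then independent. Keeping only the conditional variances of those with $t\le n'$, and using (13) and (17), we get

$$\|\psi_i\|_2^2\ge\sigma_i^2\sum_{t\le n'}\mathbb E\phi^2\cdot\mathbb E\sigma'(u_i^t)^2\cdot\mathbb Ev_t\cdot\mathbb E[B_{t-1}^2\Phi_{0,t-1}^2]\ge c\,\sigma_i^2\ell_{n'}.$$

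Thus $\Delta\ge c\,(\sigma_r^2\ell_{n'}^\beta+\sigma_i^2\ell_{n'})$. The bracket equals $\delta-\gamma^2$ if $n'=T$. Otherwise it exceeds $\frac12$, by the maximality of $n$. Combining this with (15) completes the proof. ∎

## C The LSTM cell state distribution

This appendix proves Lemma 2. Both LSTMs have

$$s^t=\sum_{j\le t}\Phi_{j,t}\,\sigma(u_i^j)\tanh u_r^j.\tag{18}$$

The case $n=0$ is immediate because $h^0=0$ and $B_0=1$. So assume $n\ge1$.

### C.1 Moments: proof of (i)

Let $\Sigma$ be the covariance of the centered Gaussian vector $(u_r^j)_{j\le n}$. The function $u\mapsto\sum_ja_j\tanh u_j$ is odd and $|a|_2$-Lipschitz. Gaussian concentration bounds its $L^p$ norm by $C_p\|\Sigma\|^{1/2}|a|_2$, and the Poincaré inequality allows $C_2=1$. Conditioning on $u_f$ and $u_i$ in (18) gives $\|s^t\|_p\le C_p\|\Sigma\|^{1/2}\sqrt t$ for $t\le n$.

Let $\bar h=\max_{t\le n}\mathbb E(h^t)^2$. Then $\bar h\le n\|\Sigma\|$ in the peephole LSTM, and $\bar h\le1$ in the LSTM.

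By (2), $\Sigma=\nu_r^2(R_{tt'})_{t,t'\le n}+\sigma_r^2Q$, where $Q$ is positive semidefinite with diagonal entries at most $\bar h$. In the untied case $Q$ is diagonal. Hence

$$\|Q\|\le n^{\beta-1}\bar h\le\ell_n^\beta(1+\|\Sigma\|).$$

Admissibility now gives $\|\Sigma\|\le\Lambda^3+\frac12(1+\|\Sigma\|)$. So $\|\Sigma\|\le C$, which proves (12).

For $t\le(n+1)\wedge T$, equation (2) gives $\operatorname{Var}u_k^t\le C+\sigma_k^2\bar h$. This is bounded in the LSTM. In the peephole LSTM, $\bar h\le Cn$. There $\sigma_k^2n\le C$ holds for $k=r,i$ by admissibility and for $k=f$ by hypothesis. ∎

For the peephole LSTM, (ii) follows from (11) when $c_0$ is small, and (iii) is trivial. It remains to treat the LSTM.

### C.2 Returns to the origin: proof of (ii)

For $t'\le t\le n$, put

$$\bar v_j=\sigma(u_i^j)^2v_j,\qquad V_{t',t}=\sum_{t'<j\le t}\Phi_{j,t}^2\,\bar v_j.$$

These variables are $\mathcal G$-measurable. By (i) and (13), $\|1/\bar v_j\|_p\le C_p$.

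Given $\mathcal G$, the terms of (18) with $t'<j\le t$ are independent and bounded by one, and their total variance is $V_{t',t}$. By the Berry–Esseen theorem, the conditional probability that their sum lies in a given interval is within $C_0V_{t',t}^{-1/2}$ of the corresponding probability for a Gaussian with the same mean and variance. Here $C_0$ is an absolute constant.

Fix $1\le t\le n$, and let $\bar s=\mathbb E[s^t\mid\mathcal G]$. Let $\mathcal A\in\mathcal G$ be the event on which

$$\Phi_{0,t}\ge\tfrac12,\qquad\sigma(u_o^t)\ge1/\lambda,\qquad|\bar s|\le\lambda\sqrt t,\qquad\sum_{j\le t}1/\bar v_j\le\lambda t.$$

By (11), part (i) and Markov's inequality, $\mathbb P(\mathcal A)\ge\frac12$ if $c_0$ is small and $\lambda=\lambda(\Lambda)$ is large. On $\mathcal A$, Cauchy–Schwarz gives $t/(4\lambda)\le V_{0,t}\le t$.

Consequently, on $\mathcal A$, the density of $\mathcal N(\bar s,V_{0,t})$ on $[-\sqrt t,\sqrt t]$ is at least $c_1/\sqrt t$, where $c_1>0$ depends only on $\lambda$. For $0<\xi\le\sqrt t$ we obtain

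$$\mathbb P(|s^t|\le\xi\mid\mathcal G)\ge\frac{2c_1\xi-2C_0\sqrt\lambda}{\sqrt t}\qquad\text{on }\mathcal A.$$

Fix a constant $\xi\ge1$ that makes the numerator at least one. If $t<\xi^2$, then $|s^t|\le\xi^2$ holds surely. So for every $t$, the event $\mathcal A\cap\{|s^t|\le\xi^2\}$ has probability at least $1/(2\sqrt t)$. On this event $B_t\Phi_{0,t}\ge\tanh'(\xi^2)/(2\lambda)$, which proves (ii). ∎

### C.3 Time spent unsaturated: proof of (iii)

Let $t'<t\le n$ and $d=t-t'$. Given $\mathcal G$ and $\zeta_1,\dots,\zeta_{t'}$, the Berry–Esseen bound shows that $s^t$ falls in any unit interval with probability at most $CV_{t',t}^{-1/2}$. The suprema of $\tanh'$ over the intervals $[m,m+1]$, $m\in\mathbb Z$, are summable. Hence

$$\mathbb E[B_t\mid\mathcal G,\zeta_1,\dots,\zeta_{t'}]\le1\wedge CV_{t',t}^{-1/2}.\tag{19}$$

We claim that

$$\|V_{t',t}^{-1/2}\|_8\le Cd^{-1/2}.\tag{20}$$

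Let $F=\sum_{t'<j\le t}\Phi_{j,t}$, so that $F\ge1$. For an integer $1\le m\le d$, the inequality $F<m/2$ implies $\Phi_{t-m,t}<\frac12$. By (11) with $p=17$, this has probability at most $C(m/d)^{17}$.

Taking $m=\lceil2xd\rceil$ gives $\mathbb P(F<xd)\le Cx^{17}$ for $1/d<x\le\frac14$. For other $x>0$ the same bound is trivial. It follows that $\|1/F\|_{16}\le C/d$.

By Cauchy–Schwarz,

$$V_{t',t}^{-1/2}\le F^{-1}\Big(\sum_{t'<j\le t}1/\bar v_j\Big)^{1/2}.$$

The second factor has $L^{16}$ norm at most $C\sqrt d$, so Hölder's inequality proves (20).

Now let $0=t_0\le t_1\le\dots\le t_8<n$. Apply (19) successively from the latest time backwards, using $B_t\le1$ when two times coincide. This is legitimate because the right side of (19) is $\mathcal G$-measurable. Hölder's inequality and (20) then give

$$\mathbb E\prod_{j=1}^8B_{t_j}\le C\prod_{j=1}^8(1+t_j-t_{j-1})^{-1/2}.$$

Summing over the times yields $\mathbb E\big(\sum_{0\le t<n}B_t\big)^8\le Cn^4$, which is (iii). ∎
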